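# Identifiability of the Empirical Risk Distribution from the Normalization Function of $f$-Divergence Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In empirical risk minimization with $f$-divergence regularization (ERM-$f$DR), the normalization function takes the place of the log-partition function. The log-partition function determines the distribution of the empirical risk under the reference measure, and this paper asks whether the normalization function does too. For the Jensen-Shannon divergence, a sharp threshold is found. Every distribution with finite moments of all orders is determined, including those that are not determined by their moments. No finite number of moments suffices: for every $k$, there is an infinite-dimensional convex set of distributions with finite $k$-th moment that share one normalization function, although their training risk curves are pairwise different. The uniqueness result holds for a class of regularizers that also contains the Jeffreys divergence.

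## I. Introduction

The solution to the ERM-$f$DR problem is explicit except for one scalar, which makes it integrate to one [1]–[3]. Daunas, Esnaola, Perlaza, and Poor [3] study this scalar as a function of the regularization factor, under the name *normalization function*. They identify it with the solution to the dual problem, derive a differential equation for it, and approximate it numerically. Westerhout and Nguyen [4] give necessary and sufficient conditions for a finite solution to exist. These works all proceed from the learning problem to its normalization. The opposite direction does not appear to have been studied for general $f$.

### A. Motivation

Under relative entropy regularization, the normalization function is a rescaled cumulant generating function of the empirical risk [5]. Hence it encodes the whole distribution of that risk and, with it, the training risk for every regularization factor. How far this theory extends to other divergences depends on how much information their normalization functions retain.

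The closest earlier work concerns Marr's conjecture, which asks whether a function is determined by the zeros of its wavelet transform. The normalization function is one curve of zeros of such a transform, with kernel $\dot f^{-1}$. Allen and Kon [6] recover the moments of a function from these zeros, and deduce uniqueness under exponential decay for generic wavelets. They also show that uniqueness can fail under algebraic decay, and they leave the intermediate range open. An argument based only on moments cannot cover that range, because the moments do not determine, for instance, a lognormal distribution.

### B. Contributions

Theorem 1 proves uniqueness for all distributions with finite moments of every order, under assumptions on $f$ that are verified for the Jeffreys and Jensen-Shannon divergences. Its first step, the recovery of the moments, follows the idea in [6] and already covers bounded risks. The rest of the proof removes the need for moment determinacy. It is similar in spirit to the exclusion of rapidly decaying solutions of delay equations [7], but the equation treated here has variable coefficients and unbounded delay.

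Theorem 2 shows that, for the Jensen-Shannon divergence, "every order" cannot be replaced by any finite order. The counterexamples are built from complex zeros of the polylogarithm $s\mapsto\mathrm{Li}_s(1/2)$. Such zeros were studied by Fornberg and Kölbig [8].

## II. Preliminaries

### A. Notation

Let $f$ be strictly convex and differentiable on $(0,\infty)$, with $f(1)=\dot f(1)=0$. Let $\phi=\dot f^{-1}$, whose domain is $\dot f((0,\infty))$. Write $\ell=\log 2$. For $\operatorname{Re}s>0$, let
$$q(s)=|s|/\operatorname{Re}s\ge1 .$$
The letters $C$ and $c$ denote positive constants that may change between occurrences. They depend only on $f$ and on the distributions under consideration. A constant $C_J$ may also depend on the parameter $J$.

### B. The Learning Problem

Let $Q$ be a reference probability measure on a set of models $\mathcal M$, and let $\mathsf L_{\boldsymbol z}:\mathcal M\to[0,\infty)$ be the empirical risk for a dataset $\boldsymbol z$. For $\lambda>0$, the ERM-$f$DR problem is
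$$\min_{P\ll Q}\ \int \mathsf L_{\boldsymbol z}\,\mathrm dP+\lambda\int f\Big(\frac{\mathrm dP}{\mathrm dQ}\Big)\mathrm dQ .$$
The *risk distribution* $\mu$ is the law of $\mathsf L_{\boldsymbol z}$ under $Q$. Every probability measure on $[0,\infty)$ is a risk distribution: take constant predictors $\theta\ge0$, the absolute loss, a single label equal to $0$, and $Q=\mu$.

**Definition 1** (Normalization function [3]). Let $\mathcal A_\mu$ be the set of $\lambda>0$ for which some $\beta\in\mathbb R$ satisfies
$$\int\phi\Big(-\frac{\beta+x}{\lambda}\Big)\mathrm d\mu(x)=1,\tag{1}$$
with the integrand defined on all of $\operatorname{supp}\mu$. This $\beta$ is unique and is denoted by $N_\mu(\lambda)$.

For $\lambda\in\mathcal A_\mu$, the ERM-$f$DR solution has density $\phi(-(N_\mu(\lambda)+\mathsf L_{\boldsymbol z})/\lambda)$ with respect to $Q$ [3, Theorem 1]. Its training risk is therefore
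$$\mathsf R_\mu(\lambda)=\int x\,\phi\Big(-\frac{N_\mu(\lambda)+x}{\lambda}\Big)\mathrm d\mu(x).$$

## III. Identifiability of the Risk Distribution

### A. The Uniqueness Theorem

Two assumptions on $f$ are used.

**(a)** For some $\rho>0$, the function $\phi$ is defined on $(-\infty,2\rho)$ and extends to a bounded holomorphic function on $\operatorname{Re}y<2\rho$. It does not extend to an entire function, and $\phi^{(k)}(0)\ne0$ for all $k\ge1$.

Under Assumption (a), let
$$B(s)=\frac1{2\pi i}\int_{\rho-i\infty}^{\rho+i\infty}\phi(y)\,y^{-s-1}\,\mathrm dy,\qquad \operatorname{Re}s>0.\tag{2}$$
Then $B(k)=\phi^{(k)}(0)/k!$ for integers $k\ge1$, and $|B(s)|\le e^{C|s|}$ for $\operatorname{Re}s\ge1$. The second assumption limits the local growth of $B$, and thus the clustering of its zeros.

**(b)** There is a constant $C$ with the following property. For every $s_0$ with $a=\operatorname{Re}s_0\ge C$, there is $\kappa\ge1$ such that $W(h)=\kappa^hB(s_0+h)$ satisfies
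$$|W(h)|\le C^{|h|}(2+|h|)^{Cq(s_0)}\max_{|h'|\le1}|W(h')|\tag{3}$$
whenever $\operatorname{Re}h\ge-a/2$ and $|h|\le3a$.

**Theorem 1.** *Under Assumptions (a) and (b), let $\mu$ and $\nu$ be risk distributions with finite moments of all orders. If $N_\mu(\lambda)=N_\nu(\lambda)$ for all sufficiently large $\lambda$, then $\mu=\nu$. If all derivatives of $\phi$ are positive on $(-\infty,2\rho)$, the moment condition on $\nu$ can be dropped.*

*Proof:* See Appendix B, which also shows that both functions are defined for all large $\lambda$. ∎

### B. Examples

The six differentiable regularizers considered in [3] behave as follows. The first four are elementary.

*1) Relative entropy.* Here $\phi(y)=e^y$, and $e^{N_\mu(\lambda)/\lambda}$ is the Laplace transform of $\mu$ at $1/\lambda$. Every $\mu$ is determined.

*2) Reverse relative entropy and Hellinger divergence.* Here $\phi(y)=(1-y)^{-k}$, with $k=1$ and $k=2$, respectively. With $w=N_\mu(\lambda)+\lambda$, equation (1) reads $\int(w+x)^{-k}\mathrm d\mu=\lambda^{-k}$. Thus $N_\mu$ gives this iterated Laplace transform for all large $w$, and every $\mu$ is determined.

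*3) $\chi^2$ divergence.* Here $\phi$ is affine, so $N_\mu(\lambda)=-\int x\,\mathrm d\mu$ on $\mathcal A_\mu$. These values reveal only the mean.

*4) Jeffreys divergence.* Here $\phi$ is the inverse of $u\mapsto\log u+1-1/u$.

**Lemma 1.** *The Jeffreys divergence satisfies Assumptions (a) and (b).*

*Proof:* See Appendix C. ∎

*5) Jensen-Shannon divergence.* Here, for $y<\ell$,
$$\phi(y)=\frac1{2e^{-y}-1}=\sum_{k\ge1}2^{-k}e^{ky}=-\frac12+\sum_{j\in\mathbb Z}\frac1{p_j-y},\qquad p_j=\ell+2\pi ij.\tag{4}$$
In all sums over $j$, the terms $j$ and $-j$ are paired. Every derivative of this $\phi$ is positive.

**Lemma 2.** *The Jensen-Shannon divergence satisfies Assumptions (a) and (b).*

*Proof:* See Appendix D. ∎

## IV. Distinct Problems with the Same Normalization Function

**Theorem 2.** *Consider the Jensen-Shannon divergence. Let $\gamma=2K+\frac12$, with $K\ge2$ an integer, and let $\epsilon>0$ be sufficiently small. There is an infinite-dimensional convex set $\mathcal F$ of risk distributions with the following properties.*

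1. *Every $\mu\in\mathcal F$ has support $[0,\infty)$ and a density of exact order $x^{-\gamma}$ at infinity.*
2. *Every $\mu\in\mathcal F$ has $\mathcal A_\mu=\big(\frac1{\ell(1+\epsilon)},\infty\big)$ and*
$$N_\mu(\lambda)=\eta+\frac1\eta-2-\ell\lambda,\quad\text{where }\eta>1\text{ solves }\ \frac1{\ell\lambda}=\eta^{-1}+\epsilon\eta^{-\gamma}.\tag{5}$$
3. *If $\mu,\nu\in\mathcal F$ are distinct, then the functions $\mathsf R_\mu$ and $\mathsf R_\nu$ are distinct.*

*Proof:* See Appendix E. ∎

For the relative entropy, $\mathsf R_\mu(\lambda)=\lambda N_\mu'(\lambda)-N_\mu(\lambda)$. By Property 3, no formula recovers $\mathsf R_\mu$ from $N_\mu$ for all $\mu$ in the Jensen-Shannon case. Theorem 1, Lemma 2, and Theorem 2 together give the following threshold.

**Corollary 1.** *For the Jensen-Shannon divergence, a risk distribution with finite moments of all orders shares its normalization function with no other risk distribution. For each finite $k$, the map $\mu\mapsto N_\mu$ is not injective on the distributions with finite $k$-th moment.*

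By (4), the Jensen-Shannon solution is a Bose-Einstein occupation law with temperature $\lambda$, chemical potential $-N_\mu(\lambda)-\ell\lambda$, and normalized density of states $\mu$. Theorem 2 thus also gives different ideal Bose gases with the same condensation temperature and the same chemical potential at every temperature.

## V. Conclusions

The normalization function always determines the risk distribution for the relative entropy, the reverse relative entropy, and the Hellinger divergence. For the Jensen-Shannon divergence, it does so when all moments are finite, and no moment condition of finite order is enough. For the Jeffreys divergence, uniqueness has been proved among distributions with finite moments of all orders. Whether it extends to heavier tails is not settled here.

## References

[1] M. Teboulle, "Entropic proximal mappings with applications to nonlinear programming," *Math. Oper. Res.*, vol. 17, 1992.

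[2] P. Alquier, "Non-exponentially weighted aggregation: Regret bounds for unbounded loss functions," in *Proc. ICML*, 2021.

[3] F. Daunas, I. Esnaola, S. M. Perlaza, and H. V. Poor, "Empirical risk minimization with $f$-divergence regularization," arXiv:2601.13191, 2026.

[4] J. Westerhout and H. D. Nguyen, "Exact solutions to unrestricted generalized variational inference problems," arXiv:2606.25492, 2026.

[5] S. M. Perlaza, G. Bisson, I. Esnaola, A. Jean-Marie, and S. Rini, "Empirical risk minimization with relative entropy regularization," *IEEE Trans. Inf. Theory*, vol. 70, 2024.

[6] B. Allen and M. Kon, "The Marr conjecture and uniqueness of wavelet transforms," arXiv:1401.0542.

[7] D. Henry, "Small solutions of linear autonomous functional differential equations," *J. Differential Equations*, vol. 8, 1970.

[8] B. Fornberg and K. S. Kölbig, "Complex zeros of the Jonquière or polylogarithm function," *Math. Comp.*, vol. 29, 1975.

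[9] E. C. Titchmarsh, *The Theory of the Riemann Zeta-Function*, 2nd ed. Oxford Univ. Press, 1986.

[10] E. C. Titchmarsh, *The Theory of Functions*, 2nd ed. Oxford Univ. Press, 1939.

[11] H. L. Montgomery and R. C. Vaughan, "Hilbert's inequality," *J. London Math. Soc. (2)*, vol. 8, 1974.

## Appendix A: Preliminaries

Throughout, $\tau$ denotes the imaginary part of $s$ or of $s_0$. Let
$$\mathcal S=\{t\neq0:|\arg t|\le\pi/4\},\qquad \widetilde F(s)=\int_0^\infty F(t)\,t^{-s-1}\,\mathrm dt .$$
Three classical results are used.

- **Landau's lemma** [9, §3.9]. Let $W$ be holomorphic on $|h-h_1|\le4R$, with $|W(h_1)|=1$ and $|W|\le e^X$, where $X>1$. Then $|W'/W-\sum_\alpha(h-\alpha)^{-1}|\le CX/R$ on $|h-h_1|\le R$. Here $\alpha$ runs over the zeros in $|\alpha-h_1|\le2R$, of which there are at most $X/\ell$ by Jensen's formula.

- **Carleman's formula** [10, §3.7] has the following consequence. If $H\not\equiv0$ is holomorphic on $\operatorname{Re}s\ge0$, is bounded on the imaginary axis, and vanishes at the positive integers, then
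$$\log R\le\frac1{\pi R}\int_{-\pi/2}^{\pi/2}\log|H(Re^{i\theta})|\cos\theta\,\mathrm d\theta+O(1).\tag{6}$$

- **The Montgomery-Vaughan theorem** [11]. If $\sum k|a_k|^2<\infty$, then $\int_0^Y|\sum_k a_kk^{iv}|^2\mathrm dv=\sum_k|a_k|^2(Y+O(k))$, with an absolute implied constant.

The next lemma shows that a small loss in the decay of $\widetilde F$ costs only a few powers of $t$.

**Lemma 3.** *Let $F$ be holomorphic on $\operatorname{Re}t>0$, with $|F|\le V$ and $F(t)=O(|t|^k)$ for every $k\ge0$. Let $1\le d\le b/3$, and suppose that $|\widetilde F(b+i\tau)|\le Ve^{-(\pi/4-d/b)|\tau|}$ for all $\tau$. Then*
$$|F(t)|\le bV|t|^{b-3d}\qquad(t\in\mathcal S,\ |t|\le1).$$

*Proof:* Let $\theta=\pi/4-2d/b>0$. Mellin inversion gives $|F(t)|\le bV|t|^b$ for $|\arg t|\le\theta$. On $\theta<\arg t<\pi/2$, consider
$$\log\frac{|F(t)|}{bV}-b\,\frac{\pi/2-\arg t}{\pi/2-\theta}\,\log|t| .$$
This function is subharmonic, has nonpositive upper limits on both rays, and is at most $b\,|\log|t||$. By the Phragmén-Lindelöf principle in the variable $\log t$, it is nonpositive. For $\arg t\le\pi/4$, the resulting exponent of $|t|$ is at least $b/(1+8d/(\pi b))\ge b-3d$. Negative arguments are treated in the same way. ∎

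**Lemma 4.** *Under Assumptions (a) and (b), let $q=q(s_0)$.*

*(i) If $\operatorname{Re}s_0\ge C$, then on some circle about $s_0$ of radius at most one, $B$ has no zeros and*
$$|B(s+n)/B(s)|\le C^n(n+1)^{Cq}\qquad(1\le n\le3\operatorname{Re}s_0-1).$$

*(ii) If $J\ge2$ is an integer and $\operatorname{Re}s_0\ge CJ$, then on some such circle, the denominators below have no zeros and*
$$\Pi(s):=\prod_{k=1}^{3J}\max\Big\{1,\Big|\frac{B(s-k+1)}{B(s-k)}\Big|\Big\}\le C_J\,e^{Cq\log^2J}.$$

*Proof:* Since $\kappa\ge1$, it suffices to bound the corresponding ratios of $W$. Normalize $W$ so that $\max_{|h|\le1}|W|=|W(h_1)|=1$. For $R\ge2$ with $4R+1\le\operatorname{Re}s_0/2$, inequality (3) allows Landau's lemma to be applied with $X=C(R+q\log R)$. For $h$ and $h'$ within distance $R$ of $h_1$, it gives
$$\log\Big|\frac{W(h')}{W(h)}\Big|\le\frac{CX|h'-h|}R+\sum_\alpha\log\Big(1+\frac{|h'-h|}{|h-\alpha|}\Big).\tag{7}$$
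Also, since $|h-w|\ge||h|-|w||$, every $w\in\mathbb C$ satisfies
$$\int_0^1\max_{|h|=r}\log\Big(1+\frac2{|h-w|}\Big)\mathrm dr\le\frac C{1+|w|}.\tag{8}$$

For (i), take $R=2$ and $h'=h_1$. By (7) and (8), $|W|\ge e^{-Cq}$ on some circle $|h|=r\le1$. The numerator is bounded by (3).

For (ii), take $R=3J+2$ and sum (7) over the pairs $(h-k,h-k+1)$. For each zero $\alpha$, one has $\sum_{k\le3J}(1+|\alpha+k|)^{-1}\le C\log J$. By (8), the total is at most $CX\log J$ on some circle. ∎

## Appendix B: Proof of Theorem 1

Let $\sigma=\mu-\nu$. The first two parts show that a transform $F_0$ of $\sigma$ vanishes to infinite order at zero. The third part makes this quantitative. The fourth shows that the rate obtained forces $\sigma=0$.

**Part 1: The moments.** Let $\Phi(t,y)=\int\phi(y-tx)\mathrm d\mu(x)-1$ for $\operatorname{Re}t>0$ and $|y|\le\rho$. As $t\to0$, this converges uniformly to $\phi(y)-1$, which has a simple zero at $0$. By Rouché's theorem, $\Phi(t,\cdot)$ has exactly one zero $y(t)$ in a small disc when $t$ is small. For real $t$, this zero is real, and $y(t)=-tN_\mu(1/t)$. No moments were used so far, so $N_\nu(\lambda)$ also exists for large $\lambda$.

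Every derivative of $\phi$ is bounded on $\operatorname{Re}y\le\rho$, and $\mu$ has all moments. Hence $\Phi$ and $\partial_y\Phi$ have asymptotic power series in $t$, uniformly in $y$. It follows that $y(t)=\frac1{2\pi i}\oint y\,\partial_y\Phi/\Phi\,\mathrm dy$ is holomorphic in a half-disc and has an asymptotic power series with no constant term. By the hypothesis and the identity theorem,
$$\int\phi(y(t)-tx)\,\mathrm d\sigma(x)=0\tag{9}$$
in that half-disc.

Suppose that the moments of $\mu$ and $\nu$ of order less than $k$ agree. For small $t>0$, let
$$r_k(t,x)=(-t)^{-k}\Big[\phi(y(t)-tx)-\sum_{j<k}\frac{\phi^{(j)}(y(t))}{j!}(-tx)^j\Big].$$
By (9), $\int r_k\,\mathrm d\mu=\int r_k\,\mathrm d\nu$. By Taylor's theorem, $|r_k|\le C_kx^k$ and $r_k\to\phi^{(k)}(0)x^k/k!$ as $t\to0$. If $\phi^{(k)}>0$, then $r_k\ge0$, and Fatou's lemma shows that the $k$-th moment of $\nu$ is finite even when this is not assumed. By dominated convergence and $\phi^{(k)}(0)\ne0$, the $k$-th moments agree. Thus all moments of $\sigma$ vanish.

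**Part 2: Mellin transforms.** For $\operatorname{Re}t>0$, let
$$F_n(t)=\frac1{n!}\int\phi^{(n)}(-tx)\,\mathrm d\sigma(x).$$
Cauchy's estimates give $|F_n|\le C^{n+1}$, and Part 1 gives $F_n(t)=O(|t|^k)$ for every $k$. For small $t$, equation (9) becomes
$$\sum_{n\ge0}y(t)^nF_n(t)=0.\tag{10}$$

For $v>0$, Cauchy's formula gives
$$\phi(-v)-\phi(0)=\frac1{2\pi i}\int_{\operatorname{Re}y=\rho}\phi(y)\Big(\frac1{y+v}-\frac1y\Big)\mathrm dy .$$
For $0<\operatorname{Re}s<1$, its Mellin transform in $v$ is therefore $-\pi B(s)/\sin\pi s$, which is a form of Ramanujan's master theorem. Integration by parts in (2) shows that replacing $\phi$ by $\phi^{(n)}/n!$ replaces $B(s)$ by $\binom{s+n}nB(s+n)$. Let $M(s)=\int x^s\mathrm d\sigma(x)$. By Fubini's theorem and analytic continuation, for $\operatorname{Re}s>0$,
$$\sin(\pi s)\,\widetilde F_0(s)=-\pi B(s)M(s),\tag{11}$$
$$B(s)\widetilde F_n(s)=\binom{s+n}nB(s+n)\widetilde F_0(s).\tag{12}$$

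**Part 3: Improving the order of vanishing.** For $T\ge1$, define the finite number
$$U_T(a)=1+\sup_{t\in\mathcal S}|F_0(t/T)|\max\{1,|t|^{-a}\}.$$
The claim is that there are constants $a_0$ and $C_2\ge1$ such that
$$U_T(a+10)\le a^3\,U_T(a)\qquad(a\ge a_0,\ T\ge C_2a).\tag{13}$$

Let $J$ be a large integer, to be fixed below, and let $a$ be large in terms of $J$. In this part only, write $U=U_T(a)$ and write $F_n(t)$ for $F_n(t/T)$. This rescaling preserves (12). Rotating the ray of integration to $\arg t=\pm\pi/4$ gives
$$|\widetilde F_0(s)|\le2Ue^{-\pi|\tau|/4}\qquad(1\le\operatorname{Re}s\le a-1).\tag{14}$$

*First, $F_n$ is bounded in terms of $U$.* Let $1\le n\le2a$, $b=a-2$, and $s_0=b+i\tau$, so that $q(s_0)\le1+|\tau|/b$. On the circle in Lemma 4(i),
$$\Big|\binom{s+n}n\Big|\le\frac{(3a+|\tau|)^n}{n!}\le a^ne^{3+|\tau|/a}.$$
By (12), (14), and the maximum principle,
$$|\widetilde F_n(s_0)|\le(Ca)^nUe^{-(\pi/4-d/b)|\tau|},\qquad d=C\log(n+1).$$
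There is a constant $C_1$ such that $2+3d\le C_1+n/2$ for all $n$. Lemma 3 then gives
$$|F_n(t)|\le a(Ca)^nU|t|^{a-C_1-n/2}\qquad(t\in\mathcal S,\ |t|\le1).\tag{15}$$
For $n>2a$, the exponent is negative, and (15) follows from $|F_n|\le C^{n+1}$.

*Second, equation (10) is truncated.* Choose $C_2$ so that $|y(t/T)|\le|t|/(2Ca)$ for $|t|\le1$, with $C$ as in (15). Let $\sum_{m\ge n}c_{n,m}t^m$ be the asymptotic series of $y(t)^n$, and let
$$E(t)=F_0(t)+\sum_{1\le n\le m<2J}c_{n,m}(t/T)^mF_n(t).$$
By (10) and (15), for $t\in\mathcal S$ with $|t|\le1$,
$$|E(t)|\le C_J|t/T|^{2J}\sum_{1\le n<2J}|F_n(t)|+\sum_{n\ge2J}|y(t/T)|^n|F_n(t)|\le C_J\,aU|t|^{a-C_1+J}.$$
For $|t|\ge1$, one has $|E(t)|\le C_J|t|^{2J}$. As in (14), it follows that
$$|\widetilde E(s)|\le C_J\,aUe^{-\pi|\tau|/4}\qquad(2J+1\le\operatorname{Re}s\le a-C_1+J-1).\tag{16}$$

*Third, the truncated equation is solved for $\widetilde F_0$.* By (12),
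$$\widetilde F_0(s)=\widetilde E(s)-\sum_{1\le n\le m<2J}\frac{c_{n,m}}{T^m}\binom{s-m+n}n\frac{B(s-m+n)}{B(s-m)}\widetilde F_0(s-m).\tag{17}$$
Now let $b=a-C_1+J-2$, $s_0=b+i\tau$, and $q=q(s_0)$, and let $s$ lie on the circle in Lemma 4(ii). Substitute (17) repeatedly for every $\widetilde F_0(s-k)$ with $k<J$. The result has at most $C_J$ terms. Each is a multiple of $\widetilde E(s-k)$ with $0\le k<J$, or of $\widetilde F_0(s-k)$ with $J\le k<3J$. These values are bounded by (16) and (14).

Because $n\le m$, the ratios of $B$ in any one term telescope over disjoint unit steps. Their product is thus at most $\Pi(s)$ in modulus. Since $T\ge a$, the remaining factors contribute at most $C_Jq^{3J}\le C_Je^q$. By the maximum principle,
$$|\widetilde F_0(s_0)|\le C_J\,aUe^{-(\pi/4-d/b)|\tau|},\qquad d=C\log^2J .$$
Lemma 3 yields
$$|F_0(t)|\le C_Ja^2U|t|^{a+J-C\log^2J}\qquad(t\in\mathcal S,\ |t|\le1),$$
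with $C$ independent of $J$. Fix $J$ such that $J-C\log^2J\ge10$, and then take $a_0$ large. This proves (13).

**Part 4: Conclusion.** For $a\in a_0+10\mathbb N$, iterate (13) with the fixed value $T=C_2a$. Since $U_T(a_0)\le U_1(a_0)$, the unscaled function satisfies
$$|F_0(t)|\le Ca^{3a/10}(C_2at)^a\qquad(t>0).$$
Given $s$ with $\operatorname{Re}s\ge1$, choose such an $a$ in $[\operatorname{Re}s+1,\operatorname{Re}s+C]$. As $F_0$ is also bounded, (11) gives
$$\log|B(s)M(s)|\le\tfrac32\operatorname{Re}s\,\log|s|+C|s|.\tag{18}$$

Since $\phi$ is not entire, $|B(k+1)|\ge e^{-Ck}$ for infinitely many integers $k$. For these $k$, let $R=2k$. The function $CR-\log|B(s+1)|$ is nonnegative and superharmonic on the right half-disc of radius $R$, and its value at $R/2$ is $O(R)$. The harmonic measure at $R/2$ has density at least $c\cos\theta$ on the arc. Therefore
$$\int_{-\pi/2}^{\pi/2}\log|B(1+Re^{i\theta})|\cos\theta\,\mathrm d\theta\ge-CR.\tag{19}$$

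The function $H(s)=M(s+1)$ is bounded on the imaginary axis and vanishes at the positive integers. If $H\not\equiv0$, then (6), (18), and (19) give $\log R\le\frac34\log R+O(1)$ along a sequence $R\to\infty$, which is impossible. Hence $M\equiv0$, and $\sigma$ vanishes on $(0,\infty)$. Its total mass is zero, so $\sigma=0$. ∎

## Appendix C: Proof of Lemma 1

Let $y_0=2+i\pi$. The Schwarz-Christoffel map $u\mapsto\log u+1-1/u$ sends $\mathbb C\setminus(-\infty,0]$ conformally onto the plane slit along $y_0+[0,\infty)$ and $\bar y_0+[0,\infty)$. Its critical point $u=-1$ is simple, so $\phi$ has square-root branch points at $y_0$ and $\bar y_0$. Points $u$ of large modulus are sent into the half-strip $\{\operatorname{Re}y>5,\ |\operatorname{Im}y|<\pi\}$, so $\phi$ is bounded outside that half-strip.

Write $u=\phi(y)$, so that $\phi'=u^2/(1+u)$. By induction, $\phi^{(k)}=u^{k+1}(1+u)^{1-2k}P_k(u)$, where $P_1=1$ and
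$$P_{k+1}=\big((k+1)(1+u)-(2k-1)u\big)P_k+u(1+u)P_k' .$$
These polynomials have integer coefficients, and $P_{k+1}(1)=3P_k(1)+2P_k'(1)$. Thus every $P_k(1)$ is odd, so $\phi^{(k)}(0)\neq0$. This proves (a).

Deform the contour in (2) onto the outer sides of the slits, their inner sides up to $\operatorname{Re}y=5$, and the vertical segment joining them. Let $\Lambda(s)=\max\{|y_0^{-s}|,|\bar y_0^{-s}|\}$, with $\operatorname{Re}s\ge1$. Along each slit, $|y|$ increases and $|\arg y|$ decreases. Hence $|y^{-s}|\le e^{-c|s|v}\Lambda(s)$ at distance $v\le3$ from its tip. The part of the contour with $\operatorname{Re}y\ge5$ contributes $O(e^{-c|s|}\Lambda(s))$.

The jump of $\phi$ across each slit is a nonzero multiple of $\sqrt v\,(1+O(v))$. Laplace's method therefore gives, for some $c_0\ne0$ and uniformly as $|s|\to\infty$,
$$B(s)=s^{-3/2}\big(c_0y_0^{-s}+\bar c_0\bar y_0^{-s}+o(\Lambda(s))\big).$$
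The functions $y_0^{-h}$ and $\bar y_0^{-h}$ are linearly independent. So, for large $\operatorname{Re}s_0$,
$$\max_{|h|\le1}|B(s_0+h)|\ge c|s_0|^{-3/2}\Lambda(s_0).$$
In the range of (3), $|s_0+h|\ge c|s_0|$ and $\Lambda(s_0+h)\le C^{|h|}\Lambda(s_0)$. This proves (b) with $\kappa=1$. ∎

## Appendix D: Proof of Lemma 2

Assumption (a) follows from (4), with any $\rho<\ell/2$. Inserting the two series in (4) into (2) gives the two sides of the Lipschitz summation formula,
$$B(s)=\sum_{j\in\mathbb Z}p_j^{-s-1}=\frac1{\Gamma(s+1)}\sum_{k\ge1}2^{-k}k^s.\tag{20}$$
Let $s_0=a+i\tau$ with $a$ large and, by symmetry, $\tau\ge0$. Let $\kappa=q=q(s_0)$, $r=\min\{q,a\}$, and $\Lambda(s)=\max_j|p_j^{-s-1}|$. Let $p_*$ denote a maximizing $p_j$.

**Upper bound.** The derivative of $u\mapsto\log|(\ell+iu)^{-s-1}|$ is
$$\frac{\ell\operatorname{Im}s-(\operatorname{Re}s+1)u}{\ell^2+u^2}.$$
For $\operatorname{Re}s\ge2$, it follows that $cq(s)\le|p_*|\le Cq(s)$, and that the terms decay at least like $|j|^{-2}$ beyond $|j|=Cq(s)$. In particular,
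$$\sum_j|p_j^{-s-1}|\le Cq(s)\Lambda(s).\tag{21}$$
Fix a constant $A\ge3$. On the convex set $\{\operatorname{Re}h\ge-a/2,\ |h|\le Aa\}$, the ratio $q(s_0+h)/q$ is bounded above and below. The function $\log\Lambda$ is piecewise linear, with gradient $(-\log|p_*|,\arg p_*)$. Hence $\log\Lambda(s_0+h)+\operatorname{Re}h\,\log q$ has bounded gradient on this set, and there
$$|W(h)|\le Cq\,C^{|h|}\Lambda(s_0).\tag{22}$$

**Lower bound at one point.** The claim is that, for an absolute constant $C_0$, some $h_0$ satisfies
$$\operatorname{Re}h_0\ge0,\qquad|h_0|\le C_0r,\qquad|W(h_0)|\ge C^{-q}\Lambda(s_0).\tag{23}$$

*Case 1: $q\le a$.* Let $m=\lceil Cq\rceil\ge2|p_*|$, and let
$$P(u)=\prod_{|j|\le m,\ p_j\ne p_*}(1-p_ju)=\sum_{n=0}^{2m}d_nu^n .$$
Then $|P(1/p_*)|\ge(2\pi/|p_*|)^{2m}(m!)^2\ge16^m$, whereas $|P(1/p_j)|\le4^m$ for $|j|>m$. By (20) and (21), if the constant in $m$ is large enough,
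$$\Big|\sum_nd_nq^{-n}W(n)\Big|=\Big|\sum_jp_j^{-s_0-1}P(1/p_j)\Big|\ge(16^m-Cq4^m)\Lambda(s_0)\ge\Lambda(s_0).$$
Since $\sum_n|d_n|q^{-n}\le\prod_{|j|\le m}(1+|p_j|/q)\le C^q$, some $h_0\in\{0,\dots,2m\}$ satisfies (23).

*Case 2: $q>a$.* The numbers $a_k=2^{-k}k^{s_0}$ satisfy $\sum k|a_k|^2\le Ca\sum|a_k|^2$, because $k|a_k|^2$ decreases geometrically for $k\ge2a+1$. By the Montgomery-Vaughan theorem, some $v\in[0,Ca]$ satisfies
$$\Big|\sum_k a_kk^{iv}\Big|\ge\tfrac12\max_k|a_k|\ge C^{-a}a^a .$$
In this case $\tau\ge a$, and Stirling's formula gives $|\Gamma(s_0+1+iv)|\le(C\tau)^{a+1/2}e^{-\pi\tau/2}$. On the other hand, $\arg p_j\le\pi/2-\ell/|p_j|$, so
$$\Lambda(s_0)\le e^{\pi\tau/2}\max_{p>0}p^{-a-1}e^{-\tau\ell/p}\le e^{\pi\tau/2}(Ca/\tau)^{a+1}.$$
By (20), $|W(iv)|\ge C^{-a}\Lambda(s_0)$, which proves (23).

**Conclusion.** Take $A=\max\{3,2C_0\}$, and let $W^*(u)=\max_{|h|\le u}|W(h)|$. By (22), $|W|\le C^q\Lambda(s_0)$ on $\{\operatorname{Re}h>-r/2,\ |h|<Ar\}$. This domain is a dilate of a fixed one, and $h_0/r$ lies in a fixed compact subset of the latter. The two-constants theorem and (23) therefore give
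$$W^*(r/8)\ge C^{-q}\Lambda(s_0).$$
In particular, $W^*(r/4)\le C^qW^*(r/8)$. By Hadamard's three-circle theorem, $W^*(u)\le(1+u)^{Cq}W^*(1)$ for $u\le r/8$. This proves (3) for $|h|\le r/8$. For the remaining $h$, (22) gives
$$|W(h)|\le C^{q+|h|}W^*(r/8)\le C^{q+|h|}(1+|h|)^{Cq}W^*(1),$$
which completes the proof. ∎

## Appendix E: Proof of Theorem 2

The normalization function is prescribed by (5), and equation (1) is solved for the Stieltjes transform of the distribution. The solutions are perturbations of the semicircle law. They are constructed on $[-2,\infty)$ and translated by $2$ at the end.

**Part 1: A functional equation.** Let $\omega=2\pi/\ell>9$ and $\zeta_j=1+i\omega j$. By (4), $\sum_j\zeta_j^{-1}=3\ell/2$, and this number lies in $(1,1.04)$.

Let $\mathcal R$ be the region $|\eta|>1/\sqrt2$ of the Riemann surface of the logarithm. For small $\epsilon\ge0$, let $\chi(\eta)=1+\epsilon\eta^{1-\gamma}$. For $j\ne0$, define $\Psi_j(\eta)$ by
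$$\Psi_j+\frac1{\Psi_j}=\eta+\frac1\eta+\frac{i\omega j\eta}{\chi(\eta)},\qquad|\Psi_j|>1.\tag{24}$$
Since $|1+\eta^{-2}|\le3$, the right side has modulus at least $6|j\eta|$. Hence
$$|\Psi_j(\eta)|\ge5|j\eta|.\tag{25}$$
The imaginary part of $\Psi_j/\eta$ has the sign of $j$. Taking the principal argument of this ratio makes $\Psi_j$ a holomorphic map of $\mathcal R$ into itself, with $\overline{\Psi_j(\eta)}=\Psi_{-j}(\bar\eta)$.

Let $\mathcal T_\epsilon g=\sum_{j\ne0}g\circ\Psi_j$ and $\|g\|_b=\sup_{\mathcal R}|\eta|^b|g(\eta)|$. For $b\ge3$, (25) shows that $\mathcal T_\epsilon$ has norm at most $2\sum_{j\ge1}(5j)^{-3}<1/50$. So $I+\mathcal T_\epsilon$ is invertible on the holomorphic functions of finite norm. The equation to be solved is
$$g+\mathcal T_\epsilon g=\frac{3\ell}2\big(\eta^{-1}+\epsilon\eta^{-\gamma}\big).\tag{26}$$

Solutions give densities as follows. Suppose that $g$ is holomorphic on $\mathcal R$, is real on $\arg\eta=0$, and equals $c_g/\eta+O(|\eta|^{-3})$ for $|\arg\eta|\le\pi$. Define $m_g$ on $[-2,\infty)$ by
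$$m_g(-2\cos\theta)=-\tfrac1\pi\operatorname{Im}g(e^{i\theta}),\qquad m_g(r+1/r)=-\tfrac1\pi\operatorname{Im}g(re^{i\pi}),$$
for $0\le\theta\le\pi$ and $r\ge1$. The map $w=\eta+1/\eta$ sends $\{|\eta|>1,\ |\arg\eta|<\pi\}$ conformally onto $\mathbb C\setminus(-\infty,2]$. On that set, Cauchy's formula gives
$$g(\eta)=\int_{-2}^\infty\frac{m_g(x)\,\mathrm dx}{\eta+1/\eta+x},\qquad\text{and so}\quad\int m_g(x)\,\mathrm dx=c_g.\tag{27}$$

**Part 2: A compactly supported solution.** Let $\epsilon=0$. Then $|\Psi_j-\zeta_j\eta|=|1/\eta-1/\Psi_j|\le1.2/|\eta|$. The function $1/\eta$ leaves the residual $\sum_{j\ne0}\big(\frac1{\zeta_j\eta}-\frac1{\Psi_j}\big)$ in (26), whose norm $\|\cdot\|_3$ is at most $\frac{1.2}{45}\cdot\frac{\pi^2}3<0.088$. Hence (26) has a solution $g_0$ with $\|g_0-1/\eta\|_3\le0.09$.

When $\epsilon=0$, one has $\Psi_j(e^{i\pi}\eta)=e^{i\pi}\Psi_j(\eta)$. The Neumann series then shows that $g_0$ is single-valued, odd, and real on the real axis. By Cauchy's estimates,
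$$g_0(\eta)=\eta^{-1}+\sum_{k\ge0}a_k\eta^{-2k-3},\qquad a_k\in\mathbb R,\quad|a_k|\le0.09\cdot2^{-k}.$$
Since $|\sin n\theta|\le n\sin\theta$ on $[0,\pi]$ and $\sum_{k\ge0}(2k+3)2^{-k}=10$,
$$-\operatorname{Im}g_0(e^{i\theta})\ge0.1\sin\theta.\tag{28}$$
Thus $m_{g_0}$ is a probability density on $[-2,2]$, and (27) holds for $g_0$ at every $|\eta|>1$.

**Part 3: A positive solution with a power tail.** Let $\epsilon>0$ be small, and write $u=1+\eta^{-2}+x/\eta$. By (24) and (27),
$$\mathcal T_\epsilon g_0(\eta)=\frac1\eta\int\sum_{j\ge1}\frac{2u}{u^2+\omega^2j^2\chi^{-2}}\;m_{g_0}(x)\,\mathrm dx .$$
The derivative of the inner sum with respect to $\chi$, at $\chi=1$, has modulus at most
$$\frac{\pi^2}6\cdot\frac{324|u|}{(81-|u|^2)^2}.$$
This is less than $1.6$ on $\mathcal R$, where $|u|\le6$. It is less than $0.51$ for $|\eta|\ge1$, where $|u|\le4$. Therefore $|(\mathcal T_\epsilon-\mathcal T_0)g_0|$ is at most $2\epsilon|\eta|^{-\gamma}$ on $\mathcal R$, and at most $0.6\,\epsilon|\eta|^{-\gamma}$ for $|\eta|\ge1$.

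Define $D$ by
$$(I+\mathcal T_\epsilon)D=\tfrac{3\ell}2\epsilon\eta^{-\gamma}-(\mathcal T_\epsilon-\mathcal T_0)g_0 .$$
Then $g_\epsilon=g_0+D$ solves (26) and is real on $\arg\eta=0$. Moreover, $\|D\|_\gamma\le4\epsilon$, and hence
$$\big|D(\eta)-\tfrac{3\ell}2\epsilon\eta^{-\gamma}\big|\le0.68\,\epsilon|\eta|^{-\gamma}\qquad(|\eta|\ge1).$$
At $\eta=re^{i\pi}$, the value $g_0(\eta)$ is real and $\eta^{-\gamma}=-ir^{-\gamma}$. So
$$0.3\,\epsilon r^{-\gamma}\le-\operatorname{Im}g_\epsilon(re^{i\pi})\le2\epsilon r^{-\gamma}\qquad(r\ge1).\tag{29}$$
The function $\theta\mapsto-\operatorname{Im}D(e^{i\theta})$ vanishes at $0$ and is at least $0.3\epsilon$ at $\pi$. By Cauchy's estimates, its derivative is $O(\epsilon)$ as $\epsilon\to0$. Combining this with (28), separately on $[0,\pi/2]$ and $[\pi/2,\pi]$, gives
$$-\operatorname{Im}g_\epsilon(e^{i\theta})\ge\min\{0.05\,\theta,\ 0.3\,\epsilon\}\qquad(0\le\theta\le\pi).\tag{30}$$
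Thus $m_{g_\epsilon}$ is a probability density, positive on $(-2,\infty)$. From here on, $\epsilon$ is fixed.

**Part 4: Solutions of the homogeneous equation.** Let $Z(s)=\sum_j\zeta_j^{-s}$. By (20), $Z(s)=\ell^s\,\mathrm{Li}_{1-s}(1/2)/\Gamma(s)$. Write $\log\zeta_j=l_j+i\theta_j$, so that $l_j=-\log\cos\theta_j$. The points
$$s_n=\frac{(2n+1)\pi i}{\log\zeta_1}=r_n(\theta_1+il_1),\qquad r_n=\frac{(2n+1)\pi}{|\log\zeta_1|^2},$$
satisfy $\zeta_1^{-s_n}=-1$ and $|\zeta_j^{-s_n}|=\exp(-r_n(\theta_1l_j-l_1\theta_j))$.

By the strict convexity of $-\log\cos$, one has $\theta_1l_j>l_1\theta_j$ for $j\notin\{0,1\}$. By dominated convergence, $Z(s_n+h)\to1-\zeta_1^{-h}$ locally uniformly. Hurwitz's theorem then gives zeros $\alpha_n=s_n+o(1)$ of $Z$. After finitely many are discarded, their real parts are distinct and exceed $\gamma$, and
$$\sum_{j\ne0}|\zeta_j^{-\alpha_n}|\le2,\qquad Z(\alpha_n-1)\ne0.\tag{31}$$

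Fix $\alpha=\alpha_n$. By (24), $\Psi_j=\zeta_j\eta\,(1+O(|\eta|^{-2}))$, uniformly in $j$ and $\arg\eta$. Since $Z(\alpha)=0$,
$$(I+\mathcal T_\epsilon)\eta^{-\alpha}=O(|\eta^{-\alpha-2}|).$$
By (31), for large $R$, the operator $\mathcal T_\epsilon$ is a contraction in the norm $\sup_{|\eta|>R}|\eta^{\alpha+2}g(\eta)|$. Hence the equation $v+\mathcal T_\epsilon v=0$ has a solution
$$v(\eta)=\eta^{-\alpha}\big(1+O(|\eta|^{-2})\big)\qquad(|\eta|>R).$$
By (25), finitely many applications of $v=-\mathcal T_\epsilon v$ extend $v$ holomorphically to $\mathcal R$, with $v=O(|\eta^{-\alpha}|)$.

The function $v_n(\eta)=v(\eta)+\overline{v(\bar\eta)}$ solves the same equation and is real on $\arg\eta=0$. The functions $v_n$ decay at distinct rates, so they are linearly independent. Also, $\operatorname{Im}v_n(e^{i\theta})=O(\theta)$ and $v_n(re^{i\pi})=O(r^{-\gamma})$. By (29) and (30), each ratio $m_{v_n}/m_{g_\epsilon}$ is bounded. Since $v_n=O(|\eta|^{-3})$, (27) shows that $m_{v_n}$ has zero mass and zero mean.

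Let $\mathcal F$ consist of the densities $m_{g_\epsilon}+m_v$, translated by $2$, where $v$ ranges over the finite real linear combinations of the $v_n$ with $|m_v|\le m_{g_\epsilon}/2$. This set is convex and infinite-dimensional. Property 1 follows from (29) and (30).

**Part 5: The normalization function and the training risk.** Let $g=g_\epsilon+v$ correspond to a member of $\mathcal F$, and set $w=\beta+2+\ell\lambda$. The integrand in (1) is defined on the support exactly when $w>2$. The integral then equals
$$I(w,\lambda)=\int\frac{m_g(x)\,\mathrm dx}{e^{(w+x)/\lambda}-1}.$$
Write $w=\eta+1/\eta$ with $\eta>1$, and let $\lambda_\eta=\eta/(\ell\chi(\eta))$. The right side of (24) is then $w+2\pi ij\lambda_\eta$. The paired terms in (4) are positive, so they can be integrated one by one. By (27) and (26),
$$I(w,\lambda_\eta)=-\tfrac12+\lambda_\eta\,(g+\mathcal T_\epsilon g)(\eta)=-\tfrac12+\tfrac32=1 .$$
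Since $I(w,\cdot)$ is strictly increasing, the pairs $(w,\lambda_\eta)$ are the only solutions of $I=1$. As $\eta$ ranges over $(1,\infty)$, the value $\lambda_\eta$ increases from $1/(\ell(1+\epsilon))$ to $\infty$. This proves Property 2.

Finally, let two members of $\mathcal F$ differ by $m_v$, with $v\ne0$. Both satisfy $I(w,\lambda_\eta)=1$, and $m_v$ has zero mass and zero mean. By (4) and (27), their training risks at $\lambda_\eta$ differ by
$$\int\frac{(w+x)\,m_v(x)\,\mathrm dx}{e^{(w+x)/\lambda_\eta}-1}=-\ell\lambda_\eta^2\sum_{j\ne0}(\zeta_j-1)\,v(\Psi_j(\eta)).$$
Among the zeros that occur in $v$, let $\alpha$ be the one with the smallest real part. As $\eta\to\infty$, the last sum is a nonzero real multiple of
$$\operatorname{Re}\big(Z(\alpha-1)\eta^{-\alpha}\big)+o(\eta^{-\operatorname{Re}\alpha}).$$
By (31) and $\operatorname{Im}\alpha\ne0$, this is not identically zero, which proves Property 3. ∎
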